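\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Regret and Constraint Violation Bounds of POND}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits POND, the online dispatching algorithm of Liu, Li, Shi, and Ying, and gives a short proof of its $O(\sqrt T)$ regret and $O(1)$ constraint violation. We track the distance from the virtual queue vector to a ball, so that expanding two squares replaces the exponential drift lemma. The proof covers the published algorithm and parameters, and shows that the violation is zero for all large $T$.
\end{abstract}

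\section{Introduction}

An online dispatcher hands each job to a server as soon as the job arrives. In a call center, a hospital, or a crowdsourcing platform, it must do so while learning how well the servers perform, and while respecting limits on capacity, fairness, and budget.

Liu, Li, Shi, and Ying \cite{POND} model this task over $T$ time slots, with linear constraints on the cumulative allocation and with unknown arrival, reward, and constraint distributions. Their algorithm, POND, applies MaxWeight to optimistic reward estimates and to virtual queues inflated by a tightness $\epsilon$. Their main theorem gives $O(1)$ constraint violation, together with $O(\sqrt T)$ regret under MOSS learning or $O(\sqrt{T\log T})$ regret under UCB learning. We give a simpler proof of this theorem. Our contributions are as follows.

\begin{itemize}
\item {\bf Constraint Violations.} The original proof converts a quadratic drift bound into a drift bound for the norm of the queues, imports a lemma on exponential moments, and converts its conclusion back into a mean. This bounds the mean queue length by a threshold plus $O(1)$. We observe that the tightness leaves a margin of order $\sqrt T$, so a much rougher estimate suffices. Lemma \ref{lem:ball} proves one in a few lines.

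\item {\bf Regret.} One lemma replaces the four separate estimates of the learning error in \cite{POND}. It treats UCB and MOSS together and allows batch arrivals.

\item {\bf Scope.} The drift bound in \cite{POND} uses that the reward estimates are at most one, although the estimates of POND can be larger and are initially infinite. Our proof handles these estimates. The explicit constants printed in \cite{POND} fail when job types are very numerous or very rare (Appendix \ref{app:examples}). We give bounds for every instance, and recover the printed ones, slightly improved, under two conditions that exclude these cases.
\end{itemize}

\subsection{Related work}

We group the earlier work by proof technique.

\begin{itemize}
\item {\bf Exponential Drift.} The closest proofs are those of \cite{POND} and of its sequel on linear bandits \cite{LLSY21}. Both combine the drift-plus-penalty method \cite{Neely10} with an exponential moment bound in the style of Hajek \cite{Hajek82,Neely16}. The sequel truncates the estimates at one and obtains zero violation after a constant number of rounds. The authors of \cite{POND} also remark that a larger $\epsilon$ gives zero violation for large $T$. We keep their drift-plus-penalty argument for the regret, including the comparison with a mixture of an optimal and a strictly feasible allocation.

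\item {\bf Duality and Regret Decompositions.} Hajek's lemma can be avoided with a Lagrange multiplier, as in Neely \cite{Neely14} and, for bandits, Zhou and Ji \cite{ZhouJi22}, who truncate both the estimates and the dual variable. For bandits, the resulting violation bound contains the learning error. Under UCB it outgrows the margin $T\epsilon=\Theta(\sqrt T)$, so it does not give the theorem considered here. Sarkar and Sinha \cite{SarkarSinha26} give a compact analysis of a different algorithm for adversarial contexts, with violation bounds that grow with $T$.

\item {\bf Approachability and Bandit Tools.} Bounding the squared distance to a convex set through an inner product is Blackwell's approachability argument \cite{Blackwell56}. Polynomial moment bounds under negative drift are also classical, see e.g.\ \cite{PR99}. Lemma \ref{lem:ball} combines these two ideas, and our contribution is their use for POND. Lemma \ref{lem:learning} adapts the analysis of MOSS by Audibert and Bubeck \cite{AB09}, as streamlined by Garivier, Hadiji, M\'enard, and Stoltz \cite{GHMS22}.
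\end{itemize}

\section{System Model, POND, and Main Results}

There are $N$ job types $i$, $M$ servers $j$, and $K\ge1$ constraints $k$ per server. Put $J=MK$. We take $M\ge2$, since a single server leaves no decision to make. In slot $t\in\{0,\dots,T-1\}$, a batch of $\Lambda_i(t)$ type-$i$ jobs arrives, and $x_{i,j}(t)$ of them are sent to server $j$. Write $\lambda_i=\E[\Lambda_i(t)]>0$ and $\lambda=\sum_i\lambda_i$.

The constraints have weights $w^{(k)}_{i,j}(t)$ and requirements $\rho^{(k)}_j(t)$, with means $w^{(k)}_{i,j}$ and $\rho^{(k)}_j$. As in the analysis of \cite{POND}, the triples $(\Lambda(t),w(t),\rho(t))$ are i.i.d.\ over $t$, and $w(t)$ is independent of $\Lambda(t)$ and is seen before the decision. The $s$th job of the pair $(i,j)$ earns $R_{i,j,s}$. These rewards are i.i.d.\ over $s$ with mean $r_{i,j}$ and are independent of the triples. Let $\bar R_{i,j,s}$ be the average of the first $s$ of them, and let $\F_t$ be the history before slot $t$. The norm $\|\cdot\|$ is Euclidean.

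\medskip
\textit{Virtual Queues:} An \emph{allocation} for slot $t$ is a real matrix $\mathbf x\ge0$ with $\sum_jx_{i,j}=\Lambda_i(t)$ for all $i$. Define $g_t(\mathbf x)\in\mathbb R^J$ and the queues by $\mathbf Q(0)=0$ and
\begin{equation}\label{eq:queue}
g_t(\mathbf x)_{j,k}=\sum_iw^{(k)}_{i,j}(t)x_{i,j}-\rho^{(k)}_j(t)+\epsilon,
\qquad
\mathbf Q(t+1)=\big[\mathbf Q(t)+g_t(\mathbf x(t))\big]^+ .
\end{equation}

\subsection{POND}

If the pair $(i,j)$ has received $s\ge1$ jobs before slot $t$, its estimate is $\hat r_{i,j}(t)=\bar R_{i,j,s}+b(s)$, where
\[
b(s)=\sqrt{\frac{\log T}{s}}\quad\text{(UCB \cite{ACF02})}
\qquad\text{or}\qquad
b(s)=\sqrt{\frac2s\log^+\frac{T}{Ms}}\quad\text{(MOSS \cite{AB09})}.
\]
The positive part $\log^+$ is implicit in \cite{POND}. If $s=0$, the estimate is $\infty$. Given $V>0$, POND sends each type-$i$ job to a server $j$ that maximizes
\begin{equation}\label{eq:maxweight}
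V\hat r_{i,j}(t)-\sum_kw^{(k)}_{i,j}(t)Q^{(k)}_j(t),
\end{equation}
and then updates the queues by \eqref{eq:queue}. Ties among infinite values are broken uniformly at random. Our upper bounds hold for any tie-breaking rule.

\subsection{Main Results}

The benchmark $\mathbf x^*$ maximizes $\ip{\mathbf r}{\mathbf x}=\sum_{i,j}r_{i,j}x_{i,j}$ over
\[
\mathcal X=\Big\{\mathbf x\ge0:\ \sum_jx_{i,j}=\lambda_i\ \ \forall i,\quad \sum_iw^{(k)}_{i,j}x_{i,j}\le\rho^{(k)}_j\ \ \forall j,k\Big\}.
\]

\textit{Regret and constraint violation:}
\[
\mathcal R(T)=\sum_{t=0}^{T-1}\E\ip{\mathbf r}{\mathbf x^*-\mathbf x(t)},
\qquad
\mathcal V(T)=\sum_{j,k}\bigg(\sum_{t=0}^{T-1}\E\Big[\sum_iw^{(k)}_{i,j}(t)x_{i,j}(t)-\rho^{(k)}_j(t)\Big]\bigg)^+ .
\]

\begin{theorem}[Informal Statement]\label{thm:informal}
On every bounded and strictly feasible instance, POND with the parameters $V=\Theta(\sqrt T)$ and $\epsilon=\Theta(1/\sqrt T)$ of \cite{POND} has $\mathcal R(T)=O(\sqrt T)$ under MOSS and $\mathcal R(T)=O(\sqrt{T\log T})$ under UCB. In both cases $\mathcal V(T)=O(1)$, and $\mathcal V(T)=0$ for all large $T$.
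\end{theorem}

Theorems \ref{thm:tradeoff} and \ref{thm:tuned} below make this precise.

\section{Proof of the regret and constraint violation bounds}

\subsection{Preliminaries}

We use the four assumptions of \cite{POND}.

\begin{assumption}\label{as:first}
All rewards lie in $[0,1]$.
\end{assumption}
\begin{assumption}
All batches satisfy $\Lambda_i(t)\le C_\lambda$.
\end{assumption}
\begin{assumption}\label{as:weights}
All weights and requirements lie in $[-C_u,C_u]$.
\end{assumption}
\begin{assumption}\label{as:slater}
There are $\delta>0$ and $\mathbf x^\circ\in\mathcal X$ with $\sum_iw^{(k)}_{i,j}x^\circ_{i,j}\le\rho^{(k)}_j-\delta$ for all $j,k$.
\end{assumption}

Let $C\le C_\lambda$ be the largest possible batch size. Let $G$ be the smallest almost sure bound on $\|g_t(\mathbf x)\|$ over all allocations, so that
\begin{equation}\label{eq:G}
G\le\sqrt J\,\big((NC+1)C_u+\epsilon\big).
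\end{equation}
With $\bar\lambda=\max(\lambda,N)$, define
\[
\kappa=\sqrt{2K}\,C_u,\qquad H=NM(C+2\log T),\qquad
\mathcal E=\begin{cases}7\bar\lambda\sqrt{MT\log T}&\text{under UCB},\\ 12\bar\lambda\sqrt{MT}&\text{under MOSS}.\end{cases}
\]

\begin{theorem}\label{thm:tradeoff}
Let Assumptions \ref{as:first}--\ref{as:slater} hold, and let $T\ge8$, $V>0$, and $0\le\epsilon\le\delta/4$. Then
\[
\mathcal R(T)\le\frac{T\epsilon\lambda}{\delta}+\frac{TG^2/2+\kappa H\bar Q}{V}+H+\mathcal E,
\qquad
\mathcal V(T)\le J\,(\bar Q-T\epsilon)^+,
\]
where $\bar Q=4V\lambda/\delta+\kappa H+4(TG^6/\delta^2)^{1/4}$.
\end{theorem}

The parameters of \cite{POND} are given by
\begin{equation}\label{eq:tuning}
B=J(C_\lambda^2C_u^2+\epsilon^2),\qquad
\epsilon=2\sqrt{\frac{B\sqrt J}{T}}\le\frac\delta4,\qquad
V=\frac{\delta}{2\lambda}\sqrt{\frac{TB}{\sqrt J}} .
\end{equation}
Call $T$ \emph{admissible} if \eqref{eq:tuning} has a solution. All large $T$ are admissible, and an admissible $T$ exceeds $4J^{3/2}>8$.

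\begin{theorem}\label{thm:tuned}
Let Assumptions \ref{as:first}--\ref{as:slater} hold, let $T$ be admissible, and run POND with \eqref{eq:tuning}.
\begin{itemize}
\item[(a)] With $c=5\kappa NMC+4G^{3/2}\delta^{-1/2}$,
\[
\mathcal R(T)\le\Big(2+\frac{G^2}{B}\Big)\frac\lambda\delta\sqrt{TB\sqrt J}+\mathcal E+O(\log T),
\qquad
\mathcal V(T)\le\frac{Jc^2}{2\sqrt B}=O(1).
\]
Moreover, $\mathcal V(T)=0$ whenever $T\ge16c^4/B^2$.
\item[(b)] If $C_\lambda\ge5NC$, then $\mathcal V(T)=0$ for every admissible $T$. If also $\lambda\ge N$, then
\[
\mathcal R(T)\le\frac{4\lambda}{\delta}\sqrt{TB\sqrt J}+\mathcal E .
\]
\end{itemize}
\end{theorem}

Part (a) proves Theorem \ref{thm:informal} with no further hypothesis. Part (b) concerns the explicit constants. Its regret bound is the one printed in \cite{POND}, with $7$ and $12$ in place of $8$ and $25$. Since $C_\lambda$ is only an upper bound, it can always be chosen to satisfy $C_\lambda\ge5NC$. If we assume only $\lambda\ge N$ and $G^2\le2B$, the latter being used in the drift computation of \cite{POND}, then (a) already gives the printed bounds for all large $T$.

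We use two standard inequalities without proof.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale $(W_t)$ satisfies $\mathbb P(\sup_tW_t\ge u)\le\E[W_0]/u$ for all $u>0$.
\item \emph{Hoeffding's maximal inequality} (\cite{Hoeffding63}; see \cite[Proposition 6]{GHMS22}). If $\bar R_s$ are the running averages of i.i.d.\ variables in $[0,1]$ with mean $r$, then for $m,u>0$ and either sign,
\begin{equation}\label{eq:hoeffding}
\mathbb P\Big(\sup_{s\ge m}\pm(\bar R_s-r)>u\Big)\le e^{-2mu^2}.
\end{equation}
\end{itemize}

\subsection{Outline of the Proofs of Theorems \ref{thm:tradeoff} and \ref{thm:tuned}}

By \eqref{eq:queue}, $\mathbf Q(T)\ge\sum_tg_t(\mathbf x(t))$ in every coordinate. Hence
\begin{equation}\label{eq:violation}
\mathcal V(T)\le J\,\big(\E\|\mathbf Q(T)\|-T\epsilon\big)^+ .
\end{equation}
To see the main idea, grant for a moment two facts used in \cite{POND}: the estimates lie in $[0,1]$, and $G^2\le2B$. Comparing MaxWeight with $\mathbf x^\circ$ then gives
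\[
\E\big[\ip{\mathbf Q(t)}{g_t(\mathbf x(t))}\mid\F_t\big]\le V\lambda-\tfrac34\delta\|\mathbf Q(t)\| .
\]
So outside the ball of radius $\theta=4V\lambda/(3\delta)$, the mean increment points inward. The squared distance to this ball therefore grows by at most $G^2$ per slot in expectation. With \eqref{eq:tuning} and $J\ge2$,
\[
\E\|\mathbf Q(T)\|\le\theta+G\sqrt T\le\big(\tfrac23J^{-1/4}+\sqrt2\big)\sqrt{TB}<2\sqrt{TB}\le T\epsilon ,
\]
and the violation is zero.

The full proof removes the two granted facts. Only $O(\log T)$ jobs can have a large estimate, and we let the ball grow slightly at each of them. To allow any $G$, we square the distance once more, which turns the term of order $\sqrt T$ into one of order $T^{1/4}$.

\subsection{Lyapunov Drift}

Call the first $C+\lfloor2\log T\rfloor$ jobs of each pair $(i,j)$ \emph{early}, and the others \emph{late}. If $H_t$ is the number of early jobs in slot $t$, then $\sum_tH_t\le H$. When the $l$th job of a pair is dispatched, at least $l-C$ rewards of that pair are known. A late job therefore sees $s>2\log T$ samples, so its bonus $b(s)$ is at most $1$ and its estimate is at most $2$.

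For $\mathbf y\in\mathcal X$, put $p_{i,j}=y_{i,j}/\lambda_i$ and define the allocation $y_{i,j}(t)=\Lambda_i(t)p_{i,j}$. By independence,
\begin{equation}\label{eq:static}
\E\big[g_t(\mathbf y(t))_{j,k}\mid\F_t\big]=\sum_iw^{(k)}_{i,j}y_{i,j}-\rho^{(k)}_j+\epsilon .
\end{equation}
Below, $\sum_{\rm late}$ runs over the late jobs of slot $t$, and $(i,j)$ is the pair of the job.

\begin{lemma}\label{lem:compare}
Fix $\mathbf y\in\mathcal X$ and let $U_t=\sum_{\rm late}\big(\hat r_{i,j}(t)-\sum_{j'}p_{i,j'}\hat r_{i,j'}(t)\big)$. All estimates in this sum are finite, and there is an $\F_{t+1}$-measurable vector $h_t$ with
\[
\|h_t\|\le G,\qquad
\|g_t(\mathbf x(t))-h_t\|\le\kappa H_t,\qquad
\ip{\mathbf Q(t)}{h_t}\le\ip{\mathbf Q(t)}{g_t(\mathbf y(t))}+VU_t .
\]
\end{lemma}

\begin{proof}
Let $h_t=g_t(\tilde{\mathbf x})$, where the allocation $\tilde{\mathbf x}$ sends the late jobs as POND does and splits each early job in the proportions $p_{i,\cdot}$. Moving one job changes at most $2K$ coordinates of $g_t$, each by at most $C_u$, and a split is an average of such moves. This gives the first two bounds.

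For a late job, the value \eqref{eq:maxweight} is finite and maximal. So all estimates of its type are finite, and this value is at least the $p_{i,\cdot}$-average of the values of all servers. Summing over the late jobs gives the third bound, because $\tilde{\mathbf x}$ and $\mathbf y(t)$ treat the early jobs alike.
\end{proof}

\subsection{Regret}

Apply Lemma \ref{lem:compare} to $\mathbf y=(1-\epsilon/\delta)\mathbf x^*+(\epsilon/\delta)\mathbf x^\circ$. For this choice, \eqref{eq:static} is nonpositive and $\ip{\mathbf r}{\mathbf x^*-\mathbf y}\le\epsilon\lambda/\delta$. Squaring \eqref{eq:queue} gives
\[
\|\mathbf Q(t+1)\|^2-\|\mathbf Q(t)\|^2\le2\ip{\mathbf Q(t)}{g_t(\mathbf y(t))}+2VU_t+2\kappa H_t\|\mathbf Q(t)\|+G^2 .
\]
Summing over $t$ and taking expectations, we obtain
\begin{equation}\label{eq:dpp}
-\E\sum_tU_t\le\frac{TG^2/2+\kappa H\,\E\max_{t\le T}\|\mathbf Q(t)\|}{V}.
\end{equation}

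Next we pass from estimates to true means. Let $Z_{i,j}=\sup_{s\ge1}\big(r_{i,j}-\bar R_{i,j,s}-b(s)\big)^+$. Then
\begin{equation}\label{eq:U}
U_t\le\ip{\mathbf r}{\mathbf x(t)-\mathbf y(t)}+H_t+
\underbrace{\sum_{\rm late}\big(\hat r_{i,j}(t)-r_{i,j}\big)+\sum_{i,j}y_{i,j}(t)Z_{i,j}}_{\text{learning error }Y_t},
\end{equation}
because $\hat r_{i,j}(t)\ge r_{i,j}-Z_{i,j}$ and each early job contributes at least $-1$ to the inner product.

\begin{lemma}\label{lem:learning}
For $T\ge8$, we have $\E\sum_{t=0}^{T-1}Y_t\le\mathcal E$.
\end{lemma}

Appendix \ref{app:learning} derives this lemma from \eqref{eq:hoeffding}. Since $\sum_t\E\ip{\mathbf r}{\mathbf x(t)-\mathbf y(t)}\le T\epsilon\lambda/\delta-\mathcal R(T)$, combining \eqref{eq:dpp}, \eqref{eq:U}, and Lemma \ref{lem:learning} yields
\begin{equation}\label{eq:regret}
\mathcal R(T)\le\frac{T\epsilon\lambda}{\delta}+\frac{TG^2/2+\kappa H\,\E\max_{t\le T}\|\mathbf Q(t)\|}{V}+H+\mathcal E .
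\end{equation}

\subsection{Constraint Violations}

The next lemma takes the place of the exponential drift analysis.

\begin{lemma}\label{lem:ball}
Let $0<\gamma\le G$ and $\theta,a\ge0$. Let $q_t$ be $\F_t$-measurable vectors with $q_0=0$. Let the vectors $h_t$ and the scalars $a_t\ge0$ be $\F_{t+1}$-measurable, with $\|h_t\|\le G$ and $\sum_{t<T}a_t\le a$. Suppose that for all $t<T$,
\begin{itemize}
\item[(i)] $\|q_{t+1}\|\le\|q_t+h_t\|+a_t$;
\item[(ii)] $\E[\ip{q_t}{h_t}\mid\F_t]\le-\gamma\|q_t\|$ whenever $\|q_t\|>\theta$.
\end{itemize}
Then $\E\max_{t\le T}\|q_t\|\le\theta+a+2(TG^6/\gamma^2)^{1/4}$.
\end{lemma}

\begin{proof}
Let $z_t$ be the point nearest to $q_t$ in the ball of radius $\theta_t=\theta+\sum_{s<t}a_s$ about the origin. Put $v_t=q_t-z_t$ and $d_t=\|v_t\|=(\|q_t\|-\theta_t)^+$. Then
\[
d_{t+1}\le\|v_t+h_t\|,\qquad \E[\ip{v_t}{h_t}\mid\F_t]\le-\gamma d_t .
\]
The first inequality holds because (i) gives $\|q_{t+1}\|\le\|v_t+h_t\|+\theta_t+a_t$. The second follows from (ii), because $v_t$ is a nonnegative multiple of $q_t$ and vanishes when $\|q_t\|\le\theta$. Squaring twice and using $|\ip{v_t}{h_t}|\le Gd_t$,
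\begin{align*}
\E[d_{t+1}^4\mid\F_t]&\le\E\big[(d_t^2+G^2+2\ip{v_t}{h_t})^2\mid\F_t\big]\\
&\le d_t^4+(6G^2d_t^2-4\gamma d_t^3)+G^4\ \le\ d_t^4+\beta,
\end{align*}
where $\beta=3G^6/\gamma^2$. The last step holds because $6G^2d^2-4\gamma d^3$ has maximum $2G^6/\gamma^2$ on $d\ge0$, and $\gamma\le G$.

Thus $d_t^4+(T-t)\beta$ is a nonnegative supermartingale starting at $T\beta$. By Ville's inequality,
\[
\E\max_{t\le T}d_t\le\int_0^\infty\min\Big(1,\frac{T\beta}{u^4}\Big)\,du=\frac43(T\beta)^{1/4}\le2\Big(\frac{TG^6}{\gamma^2}\Big)^{1/4}.
\]
Finally, $\|q_t\|\le\theta+a+d_t$.
\end{proof}

Now apply Lemma \ref{lem:compare} to $\mathbf y=\mathbf x^\circ$. Every coordinate of \eqref{eq:static} is at most $-3\delta/4$, which also shows that $G\ge3\delta/4$. Estimates are nonnegative and those of late jobs are at most $2$, so $U_t\le2\sum_i\Lambda_i(t)$. Since $\mathbf Q(t)\ge0$ and $\|\mathbf Q(t)\|_1\ge\|\mathbf Q(t)\|$,
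\[
\E[\ip{\mathbf Q(t)}{h_t}\mid\F_t]\le2V\lambda-\tfrac34\delta\|\mathbf Q(t)\| .
\]
Also, $\|\mathbf Q(t+1)\|\le\|\mathbf Q(t)+h_t\|+\kappa H_t$ by \eqref{eq:queue}. Lemma \ref{lem:ball} therefore applies with $\theta=4V\lambda/\delta$, $\gamma=\delta/4$, $a_t=\kappa H_t$, and $a=\kappa H$. It gives
\begin{equation}\label{eq:Qbar}
\E\max_{t\le T}\|\mathbf Q(t)\|\le\bar Q .
\end{equation}

\subsection{Proving Theorems \ref{thm:tradeoff} and \ref{thm:tuned}}

Substituting \eqref{eq:Qbar} into \eqref{eq:violation} and \eqref{eq:regret} proves Theorem \ref{thm:tradeoff}.

For Theorem \ref{thm:tuned}, put $S=\sqrt{TB}$. By \eqref{eq:tuning} and the inequality $1+2\log T\le5T^{1/6}$,
\begin{equation}\label{eq:units}
T\epsilon=2J^{1/4}S,\qquad
\frac{4V\lambda}{\delta}=2J^{-1/4}S,\qquad
\frac{S^2}{V}=\frac{T\epsilon\lambda}{\delta},\qquad
H\le5NMC\,T^{1/6}.
\end{equation}
Since $2(J^{1/4}-J^{-1/4})\ge1/2$ for $J\ge2$,
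\[
\bar Q-T\epsilon\le cT^{1/4}-\tfrac12\sqrt{TB}.
\]
The right side is a quadratic in $T^{1/4}$. It is at most $c^2/(2\sqrt B)$, and it is nonpositive when $T\ge16c^4/B^2$. The quantities $B$, $1/B$, $G$, and $c$ are bounded in $T$, by \eqref{eq:G} and $\epsilon\le\delta/4$. This proves the violation bounds in (a). It also gives $\bar Q/V=O(1)$, so $\kappa H\bar Q/V+H=O(\log T)$, and the regret bound in (a) follows from \eqref{eq:units}. Part (b) is the same substitution with numerical constants, carried out in Appendix \ref{app:constants}. \qed

\section{Conclusion}

We gave a short proof of the regret and constraint violation bounds of POND. One MaxWeight comparison is used twice: with a nearly optimal allocation for the regret, and with a strictly feasible allocation for the queues. The tightness already present in POND absorbs queue fluctuations of order $T^{1/4}$, and a fourth moment of the distance to a ball is enough to bound them.

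\appendix

\section{Proof of Lemma \ref{lem:learning}}\label{app:learning}

Put $n=T/M$, and drop the subscripts $i,j$ when the pair is fixed. Both bonuses are nonincreasing and satisfy $b(s)^2\ge\log^+(n/s)/s$ for $s\ge1$.

\medskip
\textit{Underestimation.} For $\ell\in\mathbb Z$, let $m=2^{\ell-1}n$. On the block $m\le s<2m$ we have $b(s)\ge b_\ell$, where $b_\ell\ge0$ is defined by $2mb_\ell^2=\log^+(2^{-\ell})$. By \eqref{eq:hoeffding}, this block contributes to $\E Z$ at most
\[
\int_0^\infty e^{-2m(u+b_\ell)^2}du\le\min(1,2^\ell)\sqrt{\frac{\pi}{8m}}=\frac12\sqrt{\frac\pi n}\;2^{-|\ell|/2}.
\]
Since $\sum_\ell2^{-|\ell|/2}=3+2\sqrt2$, we get $\E Z\le5.2/\sqrt n$. The $Z_{i,j}$ are independent of the arrivals, so
\begin{equation}\label{eq:under}
\E\sum_t\sum_{i,j}y_{i,j}(t)Z_{i,j}\le5.2\,\lambda\sqrt{MT}.
\end{equation}

\textit{Overestimation.} Let $D_m=\sup_{s\ge m}(\bar R_s-r)$ and fix $\zeta>0$. Each late job is the $(m+C)$th job of its pair for some integer $m\ge1$, and it sees at least $m$ samples. Its estimate therefore satisfies
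\[
\hat r-r\le2\zeta+(D_m-\zeta)^++(b(m)-\zeta)^+ .
\]
By \eqref{eq:hoeffding},
\[
\sum_{m\ge1}\E(D_m-\zeta)^+\le\int_\zeta^\infty\frac{du}{e^{2u^2}-1}\le\int_\zeta^\infty\frac{du}{2u^2}=\frac1{2\zeta}.
\]
There are $NM$ pairs, and the expected number of jobs is $\lambda T$. Hence
\begin{equation}\label{eq:over}
\E\sum_t\sum_{\rm late}\big(\hat r_{i,j}(t)-r_{i,j}\big)\le2\zeta\lambda T+NM\Big(\frac1{2\zeta}+\int_0^\infty(b(s)-\zeta)^+ds\Big).
\end{equation}

\begin{itemize}
\item MOSS learning: the integral is at most $\int_0^n\sqrt{2\log(n/s)/s}\,ds=2\sqrt{\pi n}$. With $\zeta=1/\sqrt n$, the right side of \eqref{eq:over} is at most $6.1\,\bar\lambda\sqrt{MT}$.
\item UCB learning: the integral equals $(\log T)/\zeta$. With $\zeta=\sqrt{(\log T)/n}$ and $\log T\ge2$, the right side of \eqref{eq:over} is at most $3.25\,\bar\lambda\sqrt{MT\log T}$, and that of \eqref{eq:under} is at most $3.7\,\lambda\sqrt{MT\log T}$.
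\end{itemize}
In both cases, \eqref{eq:under} and \eqref{eq:over} add up to at most $\mathcal E$. \qed

\section{Proof of Theorem \ref{thm:tuned}(b)}\label{app:constants}

Put $A=NC$, so that $\sqrt B\ge5\sqrt J\,AC_u$. Assumptions \ref{as:weights} and \ref{as:slater} give $4\epsilon\le\delta\le(\lambda+1)C_u\le2AC_u$. Hence $G\le\sqrt B/2$ by \eqref{eq:G}. The condition $\delta\ge4\epsilon$ reads $T\delta^2\ge64\sqrt J\,B$, which implies $T\ge400J^{3/2}$. With \eqref{eq:units}, the three terms of $\bar Q$ satisfy
\[
\frac{4V\lambda}{\delta}\le1.69\,S,\qquad
\kappa H\le\frac{\sqrt{2M}}{T^{1/3}}\,S\le0.2\,S,\qquad
4\Big(\frac{TG^6}{\delta^2}\Big)^{1/4}\le\frac{S}{2J^{1/8}}\le0.46\,S .
\]
Thus $\bar Q\le2.35\,S<2^{5/4}S\le T\epsilon$, and $\mathcal V(T)=0$.

If $\lambda\ge N$, then $\delta\le2\lambda C_u$ and so $V\le\kappa S$. Therefore
\[
TG^2/2+\kappa H\bar Q+VH\le(0.125+0.47+0.2)\,S^2\le S^2 .
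\]
Theorem \ref{thm:tradeoff} and \eqref{eq:units} now give $\mathcal R(T)\le2T\epsilon\lambda/\delta+\mathcal E$, as claimed. \qed

\section{Counterexamples to the Printed Constants}\label{app:examples}

Under \eqref{eq:tuning}, the bounds printed in \cite[Section 3.1]{POND} are
\[
\mathcal R(T)\le\Big(\frac4\delta\sqrt{B\sqrt J}+\alpha\Big)\lambda\sqrt T,
\qquad
\mathcal V(T)\le\Big(\frac{3\nu^2}{\gamma}\log\frac{2\nu}{\gamma}+\nu+\frac{4B}{\delta}\Big)J^{3/2}.
\]
Here $\alpha=8\sqrt{M\log T}$ for UCB, $\alpha=25\sqrt M$ for MOSS, $\gamma=\delta/2-\epsilon$, and $\nu=\max(\gamma,JC_\lambda C_u)$. Neither bound holds for all instances.

Take $M=2$, $K=1$, and $\rho_j(t)=1$. For every job type, let server 1 have weight $1$ and reward $0$, and let server 2 have weight $0$ and reward $1$. For batches of size at most one, the assumptions hold with $C_\lambda=C_u=\delta=1$, and every $T\ge193$ is admissible.

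\begin{itemize}
\item {\bf Many Types.} Let $\Lambda_i(t)=1$ for all $i$. Each type tries both servers in the first two slots, so $\mathcal V(T)\ge N-T$. The printed violation bound does not depend on $N$, so it fails for fixed $T$ and large $N$.
\item {\bf Rare Jobs.} Let $N=1$ and let $\Lambda_1(t)$ be Bernoulli with mean $1/T$. Some job arrives with probability at least $1-1/e$, and the first one goes to server 1 with probability $1/2$. Hence $\mathcal R(T)\ge0.3$, while the printed regret bound is $O(\sqrt{(\log T)/T})$.
\end{itemize}

So some restriction on the number of types and on the arrival rate, such as those in Theorem \ref{thm:tuned}(b), is needed for the printed constants. The rates in $T$ hold on every fixed instance, by Theorem \ref{thm:tuned}(a).

\end{document}
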